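# Sharp Thresholds for Double Boosting GMM with Many Gaussian Irrelevant Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double Boosting (DB) selects instruments by the ratio of an invalidity statistic to a relevancy statistic. We ask how many irrelevant instruments it can tolerate. The model has one endogenous regressor, a fixed number of valid and relevant instruments, any number of detectably invalid ones, and $N$ independent Gaussian irrelevant ones. GMM uses the 2SLS weighting matrix. The first selection is correct with probability approaching one if and only if $N=o(n^{1/2})$. Estimation survives much longer. With an explicit stopping rule, DB-GMM is asymptotically equivalent to the oracle estimator whenever $N=o(n^{3/2})$, although the number of irrelevant instruments it uses can be far above $\sqrt n$. This condition is necessary for every stopping rule that keeps at most $(1-\eta)n$ irrelevant instruments, with $\eta>0$ fixed. Irrelevant instruments also protect DB: when $N/n\to\infty$, no iteration selects an instrument whose absolute correlation with the initial residual is at least $5n/N$, with probability approaching one.

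**Key Words:** Boosting, Irrelevant instruments, Invalid instruments, Many-instrument bias, Post-selection estimation.

**JEL Classification:** C1, C5

## 1 Introduction

Two-stage least squares (2SLS) with $K$ irrelevant instruments has a bias of order $K/n$ (Bekker 1994, Donald and Newey 2001). Standard inference therefore needs $K=o(\sqrt n)$, and instrument selection is meant to keep $K$ small.

When all candidates are valid, Ng and Bai (2009) select among them by the $L_2$ Boosting of Bühlmann (2006). Belloni, Chen, Chernozhukov, and Hansen (2012) use Lasso. They allow exponentially many candidates, but their full-sample theory requires the effective first-stage dimension to be $o(\sqrt n)$, a restriction that they relax by sample splitting.

When some candidates may be invalid, Cheng and Liao (2015) check them against a set of moments known to be valid. Chang, Shi, and Zhang (2023) treat more moments than observations by penalized empirical likelihood. Zhang, Wang, Volgushev, and Kong (2022) show that irrelevant instruments which survive a relevancy screen give estimates near OLS, and they add artificial noise variables to detect them.

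Lee and Xu (2018, LX henceforth) propose Double Boosting (DB). Each iteration selects the instrument with the smallest ratio of an invalidity statistic to a relevancy statistic, and DB-GMM is GMM with the selected instruments. Their Theorem 2 states that every selection is valid and relevant with probability approaching one (w.p.a.1), even with exponentially many candidates. They do not derive the distribution of DB-GMM. Hao and Lee (2024) give a later version of the method; our comparisons refer to the 2018 paper.

However, a ratio can be small by accident. Among $N$ irrelevant instruments, some are almost exactly orthogonal to the initial residual, and DB prefers these to the good instruments. The same near-orthogonality suggests that they may cause little bias. This raises the question of whether DB-GMM needs DB to select correctly.

We answer this question for the default tuning of LX, with one endogenous regressor, finitely many valid and relevant instruments, and independent Gaussian irrelevant instruments. There are three thresholds.

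- At $N\asymp n^{1/2}$, selection consistency ends. Theorem 2 of LX does not hold as stated.
- At $N\asymp n$, irrelevant instruments begin to shield DB. Below this order, a fixed set of strongly relevant invalid instruments is eventually selected. Above it, they are never selected.
- At $N\asymp n^{3/2}$, equivalence with the oracle estimator ends. Below this order it holds under an explicit stopping rule, without sample splitting or bias correction. Above it, DB-GMM reproduces the initial estimator, as long as it keeps at most $(1-\eta)n$ irrelevant instruments for a fixed $\eta>0$.

To our knowledge, this is the first distribution theory for DB-GMM.

The main tool bounds the Gaussian width of a boosting path by that of Brownian motion, for any learning rate in $(0,1]$ and any number of iterations. It is what removes logarithmic factors from the last threshold. Fletcher and Rangan (2012) use Brownian motion for orthogonal matching pursuit, whose residuals are nested projections. Boosting residuals are not, and we use instead an inequality of the type introduced by Jones (1987). Comparing a greedy algorithm with a run from which noise variables are removed is an idea used by Tropp and Gilbert (2007). The second threshold rests on convex hulls of Cauchy points, which Kabluchko, Marynych, Temesvari, and Thäle (2019) study in fixed dimension.

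Section 2 gives the model and the algorithm. Section 3 determines which instruments are selected. Section 4 studies the estimator. Section 5 offers concluding remarks, and Section 6 (Appendix) contains the proofs.

## 2 Model

Let
$$y_i=\beta x_i+u_i,\qquad i=1,\dots,n,$$
with $x_i$ scalar. As in LX, the instruments form a sure set $\mathcal S$ and a finite doubt set $\mathcal D=\mathcal A\cup\mathcal B_0\cup\mathcal B_1$. Those in $\mathcal A$ are valid and relevant, those in $\mathcal B_0$ are irrelevant, and those in $\mathcal B_1$ are invalid or weakly valid. The researcher does not know this partition of $\mathcal D$.

The data vectors $Y,X,Z_j$ are centered at their sample means. They lie in the $(n-1)$-dimensional space $H$ orthogonal to the constant. We write $P_{\mathcal T}$ for the projection on a subspace $\mathcal T$, or on the span of a set $\mathcal T$ of instruments. Let $\hat\beta_{\mathcal S}$ be 2SLS using $\mathcal S$, and let the oracle estimator $\hat\beta_{\mathcal{SA}}$ be 2SLS using $\mathcal S\cup\mathcal A$. Put $\hat U=Y-X\hat\beta_{\mathcal S}$, and let $\hat\rho_j$ be the sample correlation of $Z_j$ with $\hat U$. We suppose throughout that these correlations are defined and nonzero for $j\in\mathcal D$.

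**Algorithm 1** DB-GMM, with learning rate $c\in(0,1]$

1. Set $r_0=X-P_{\mathcal S}X$.
2. For $m=0,1,\dots$, let $R_{j,m}$ be the sample correlation of $Z_j$ with $r_m$, and set
$$j_m=\arg\min_{j\in\mathcal D}\omega_{j,m},\qquad \omega_{j,m}=\frac{\hat\rho_j^2}{R_{j,m}^2},\qquad r_{m+1}=r_m-c\,\frac{\langle Z_{j_m},r_m\rangle}{\|Z_{j_m}\|^2}Z_{j_m}.$$
3. After $m$ iterations, $\hat\beta_m$ is 2SLS using $\mathcal S\cup\{j_0,\dots,j_{m-1}\}$.

This is the algorithm of LX with both exponents equal to one, the setting of their reported results. Ties go to the smallest index. The algorithm halts if $r_m$ is a multiple of $\hat U$, since the criterion then cannot distinguish instruments. Let $J_m=\{j_0,\dots,j_{m-1}\}\cap\mathcal B_0$ and $K_m=|J_m|$.

**Assumption 1:** *The sets $\mathcal S$ and $\mathcal A$ are fixed and nonempty. With $z_i=(z_{\mathcal S,i}',z_{\mathcal A,i}')'$, the vectors $(x_i,u_i,z_i')$ are i.i.d. from a fixed law with mean zero, finite fourth moments, and nonsingular covariance matrix. Also $E(z_iu_i)=0$, $\mathrm{Var}(z_iu_i)$ is nonsingular, and $E(z_{\mathcal S,i}x_i)\ne0$.*

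Let $v_i^\circ$ be the residual from the population linear projection of $x_i$ on $z_{\mathcal S,i}$.

**Definition 1 (Strong relevancy):** A fixed set $\mathcal T\subset\mathcal A\cup\mathcal B_1$ is strongly relevant if the sample covariance matrix of $(x,u,z_{\mathcal S},z_{\mathcal T})$ converges in probability to a nonsingular matrix, under which every coefficient in the projection of $v^\circ$ on $z_{\mathcal T}$ is nonzero.

**Assumption 2:** *$\mathcal A$ is strongly relevant.*

**Assumption 3:** *$\mathcal B_0$ has $N=N_n$ members. Their observations are i.i.d. standard normal and independent of the $\sigma$-field $\mathcal F$ generated by all other data.*

**Assumption 4:** *$\sqrt n\min_{j\in\mathcal B_1}|\hat\rho_j|\to\infty$ in probability, or $\mathcal B_1$ is empty.*

Only the irrelevant instruments need be Gaussian. Assumption 4 says that invalidity is detectable, and places no other restriction on the size of $\mathcal B_1$. All four assumptions hold in DGP 1 of LX with their "CL" covariance matrix.

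Under Assumption 1, $(\sqrt n\hat\rho_j)_{j\in\mathcal A}$ converges in distribution to a centered normal vector $(\xi_j)_{j\in\mathcal A}$ with nondegenerate coordinates (Appendix A).

## 3 Selection by Double Boosting

### 3.1 Irrelevant Instruments

Let $\kappa_j=\mathrm{corr}(z_j,v^\circ)$, $q_0=\mathrm{corr}(u,v^\circ)$, and $W=\min_{j\in\mathcal A}|\xi_j/\kappa_j|$. Some $\kappa_j$ is nonzero by Assumption 2, so $0<W<\infty$ almost surely.

**Theorem 1:** *Under Assumptions 1-4, if $N/\sqrt n\to\mu\in[0,\infty]$, then $\Pr(j_0\in\mathcal B_1)\to0$ and*
$$\Pr(j_0\in\mathcal A)\to E\exp\Big(-\frac{2\mu}{\pi}\sqrt{1-q_0^2}\;W\Big).$$
*The limit is one only if $\mu=0$, and it is zero if $\mu=\infty$.*

Proof: Appendix A.

**Remark 1:** The proof of Theorem 2 in LX compares the orders of $\omega_j$ one instrument at a time. A good instrument has $\omega_{j,0}$ of order $n^{-1}$ and a given irrelevant one has order 1, but the minimum over $\mathcal B_0$ has order $N^{-2}$. LX assume bounded instruments. Appendix A shows that consistency also fails for bounded ones when $N/\sqrt n\to\infty$.

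### 3.2 Invalid Instruments

**Theorem 2:** *(a) Under Assumption 3 alone, if $N/n\to\infty$, then w.p.a.1 no instrument with $|\hat\rho_j|\ge5n/N$ is selected at any iteration.*

*(b) Let Assumptions 1 and 3 hold, and let $\mathcal A\cup\mathcal B_1$ be fixed and strongly relevant. Suppose $\hat\rho_j=O_p(n^{-\delta})$ for $j\in\mathcal B_1$, where $0\le\delta\le1/2$. If $N=o(n^{1+\delta})$, then w.p.a.1 every member of $\mathcal A\cup\mathcal B_1$ is eventually selected.*

*(c) In (b) with $\delta=0$, there is a sequence $\bar M_n$ with the following property. If the AIC of LX is minimized over $m\le\bar M$, where $\bar M\ge\bar M_n$, then w.p.a.1 the chosen model contains all of $\mathcal B_1$.*

Proof: Appendix C.

**Remark 2:** For instruments whose correlation with $u$ has exact order $n^{-\delta}$, $\delta<1/2$, parts (a) and (b) match at $N\asymp n^{1+\delta}$. Thus DB contains an implicit validity test, and its critical value is set by the number of irrelevant instruments. Part (c) shows that when $N=o(n)$, the AIC by itself does not keep invalid instruments out.

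## 4 Estimation by DB-GMM

### 4.1 Equivalence with the Oracle

In view of Theorem 2(c), we stop on the selection criterion itself:
$$M(\theta)=\min\{m:\ \min_{j\in\mathcal D}\omega_{j,m}>\theta^2\}.$$
Let $q_1$ be the correlation of $u$ with the residual from projecting $v^\circ$ on $z_{\mathcal A}$. Assumption 1 gives $|q_1|<1$.

**Theorem 3:** *Let Assumptions 1-3 hold, and let $\theta=\theta_n\to0$ satisfy*
$$\sqrt n\,\theta\to\infty,\qquad N\theta^2=o(\sqrt n),\qquad \Pr\big(|\hat\rho_j|>\theta\text{ for all }j\in\mathcal B_1\big)\to1.\tag{1}$$
*Put $M=M(\theta)$.*

*(a) W.p.a.1, $M$ is finite, and the first $M$ iterations select all of $\mathcal A$ and none of $\mathcal B_1$.*

*(b) $K_M=O_p(N\theta)=o_p(n)$. If $N\theta\to\infty$, then*
$$\frac{K_M}{N\theta}\xrightarrow{p}\frac2\pi\sqrt{1-q_1^2}.$$

*(c) $\hat\beta_M-\hat\beta_{\mathcal{SA}}=O_p(N\theta^2/n)=o_p(n^{-1/2})$. The ratio of the conventional 2SLS standard errors of the two estimators converges in probability to one.*

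Proof: Appendix D.

**Remark 3:** For example, stop as soon as $n\min_j\omega_{j,m}>\log n$. If the $|\hat\rho_j|$ in $\mathcal B_1$ are bounded away from zero, (1) holds for $N=o(n^{3/2}/\log n)$. With $N=n^{1.4}$, the number of irrelevant instruments in DB-GMM has order $n^{0.9}\sqrt{\log n}$. The same number fixed in advance would give a bias of larger order than $n^{-0.1}$ when $x$ is endogenous. Here there is no first-order bias, because the selected ones have $\sqrt n\hat\rho_j$ of order $\theta$ rather than order one.

### 4.2 Return to the Initial Estimator

Once the selected instruments span $H$, 2SLS equals OLS. We therefore fix $\eta\in(0,1)$ and consider
$$\mathcal M=\{m:K_m\le(1-\eta)n\}.$$
The next theorem is uniform over $\mathcal M$. It covers any rule that stops in $\mathcal M$, even an infeasible one.

**Theorem 4:** *Let Assumptions 1-3 hold.*

*(a) If $N/n\to\infty$ and w.p.a.1 $|\hat\rho_j|\ge5n/N$ for all $j\in\mathcal B_1$, then*
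$$\sup_{m\in\mathcal M}|\hat\beta_m-\beta|=O_p(n^{-1/2}+n/N).$$

*(b) If Assumption 4 holds and $N/n^{3/2}\to\infty$, then w.p.a.1 only irrelevant instruments are ever selected, and*
$$\sup_{m\in\mathcal M}\sqrt n\,|\hat\beta_m-\hat\beta_{\mathcal S}|\xrightarrow{p}0.$$

*(c) If Assumption 4 holds and $\liminf N/n^{3/2}>0$, then*
$$\liminf_{n\to\infty}\Pr\Big(\inf_{m\in\mathcal M}\sqrt n\,|\hat\beta_m-\hat\beta_{\mathcal{SA}}|\ge1\Big)>0.$$

Proof: Appendix E.

**Corollary 1:** *Under Assumptions 1-4, a stopping rule $\hat m$ with $\Pr(\hat m\in\mathcal M)\to1$ and $\sqrt n(\hat\beta_{\hat m}-\hat\beta_{\mathcal{SA}})\xrightarrow{p}0$ exists if and only if $N=o(n^{3/2})$.*

For sufficiency, take $\theta=t_n/\sqrt n$ in Theorem 3, with $t_n\to\infty$ slowly enough. For necessity, apply Theorem 4(c) along a subsequence. Table 1 collects the results.

## 5 Conclusions

With independent Gaussian irrelevant instruments, DB stops selecting correctly at $N\asymp n^{1/2}$, but DB-GMM can match the oracle until $N\asymp n^{3/2}$. Both facts come from the preference of the ratio criterion for instruments nearly orthogonal to the initial residual. The same preference excludes strongly invalid instruments from the whole path once $N/n\to\infty$.

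We have not treated correlated irrelevant instruments, unequal exponents in the criterion, or other GMM weighting matrices. Nor have we determined where the AIC stops when $N$ is of order $n$ or larger.

## 6 Appendix

Let $a=\hat U/\|\hat U\|$, and write $r^\perp=r-\langle a,r\rangle a$. Define
$$V_j=\langle Z_j,a\rangle,\qquad G_j=Z_j^\perp,\qquad D_j=Z_j/V_j=a+G_j/V_j.$$
Then $\omega_{j,m}=\|r_m\|^2/\langle D_j,r_m\rangle^2$. Hence $j_m$ attains
$$\lambda_m=\max_j|\langle D_j,r_m\rangle|,$$
and $M(\theta)$ is the first $m$ with $\lambda_m<\|r_m\|/\theta$.

Given $\mathcal F$, the $V_j$ and $G_j$, $j\in\mathcal B_0$, are all independent. Each $V_j$ is standard normal and each $G_j$ is standard Gaussian in $H\cap a^\perp$. So for an $\mathcal F$-measurable unit vector $r\in H$ with $q=\langle a,r\rangle$, the variables $\langle D_j,r\rangle$, $j\in\mathcal B_0$, are conditionally i.i.d. with
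$$\langle D_j,r\rangle\sim q+\sqrt{1-q^2}\times\text{standard Cauchy}.\tag{2}$$

For a set $J$, $Z_J$ is the matrix of its instruments and $V_J=(V_j)_{j\in J}$. Matrix norms are operator norms. We use the Sudakov-Fernique inequality and standard concentration bounds for Gaussian vectors, Gaussian matrices, and the sphere (Vershynin 2018).

### A. Proof of Theorem 1

Let $f_i$ be the population projection of $x_i$ on $z_{\mathcal S,i}$. The usual 2SLS expansion gives, for $j\in\mathcal A$,
$$n^{-1/2}\langle Z_j,\hat U\rangle=n^{-1/2}\sum_i\Big(z_{j,i}-\frac{E(z_{j,i}x_i)}{E f_i^2}f_i\Big)u_i+o_p(1).$$
This yields the normal limit $(\xi_j)$. Its coordinates are nondegenerate because $\mathrm{Var}(z_iu_i)$ is nonsingular.

The first iteration maximizes the score $|\langle D_j,r_0\rangle|/\|r_0\|=|R_{j,0}/\hat\rho_j|$. The largest score $t_n$ in $\mathcal A$ satisfies $\sqrt n/t_n\xrightarrow{d}W$. The largest score in $\mathcal B_1$ is $o_p(\sqrt n)$ by Assumption 4. By (2), the conditional probability that all scores in $\mathcal B_0$ are below $t_n$ is
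$$\Big(1-\frac{2\sqrt{1-q_0^2}+o_p(1)}{\pi t_n}\Big)^N.$$
This variable is bounded and converges in distribution to $\exp(-2\mu\sqrt{1-q_0^2}\,W/\pi)$. Taking expectations completes the proof. □

*Bounded instruments.* Let the observations in $\mathcal B_0$ instead be i.i.d. uniform on $[-\sqrt3,\sqrt3]$. Given $\mathcal F$, the pair $(V_j,\langle Z_j,r_0\rangle/\|r_0\|)$ is a sum of independent centered vectors, with unit variances and correlation tending to $q_0$. By Bentkus (2005), the error of the normal approximation on convex sets is at most a constant times the sum of the standardized third absolute moments. Here that sum is at most $Cn^{-1/2}$ w.p.a.1.

For a large constant $t$, the rectangle $[-t/\sqrt n,t/\sqrt n]\times[1,2]$ therefore has conditional probability at least $n^{-1/2}$. If $N/\sqrt n\to\infty$, some $j\in\mathcal B_0$ has $n\omega_{j,0}\le t^2$ w.p.a.1. Hence $\limsup\Pr(j_0\in\mathcal A)\le\Pr(W\le t)<1$.

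### B. Lemmas on the Boosting Path

**Lemma 1:** *Under Assumption 3, if $N/n\to\infty$, then w.p.a.1 every $r\in H$ with $r^\perp\ne0$ satisfies*
$$\max_{j\in\mathcal B_0}|\langle D_j,r\rangle|>|\langle a,r\rangle|+\frac N{5n}\|r^\perp\|.$$

Proof: We use Gordon's comparison theorem (Thrampoulidis, Oymak, and Hassibi 2015, Theorem 3). Let $w$ and $b$ range over compact sets of unit vectors, let $\Psi$ be continuous, and let $\Gamma,g,h$ have i.i.d. standard normal entries. Then for every $t$,
$$\Pr\big(\min_w\max_b[b'\Gamma w+\Psi(w,b)]<t\big)\le2\Pr\big(\min_w\max_b[g'b+h'w+\Psi(w,b)]\le t\big).$$

Put $s=5n/N$ and condition on $\mathcal F$ and $V=V_{\mathcal B_0}$. Let $\Gamma$ have rows $\mathrm{sign}(V_j)G_j$, in coordinates of $H\cap a^\perp$. Let $w$ range over the unit sphere of that space and $b$ over nonnegative unit vectors, and take $\Psi=-\sum_jb_j|V_j|/s$. The min-max on the right equals $\|(g-|V|/s)_+\|-\|h\|$ when the positive part is nonzero.

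The density of $|V_j|$ at zero is $\sqrt{2/\pi}$, and $E(g_j)_+^3=\sqrt{2/\pi}$. Since $s\to0$,
$$E(g_j-|V_j|/s)_+^2\sim\frac{2s}{3\pi},\qquad E(g_j-|V_j|/s)_+^4=O(s).$$
Thus $\|(g-|V|/s)_+\|^2/n\xrightarrow{p}10/(3\pi)>1$, while $\|h\|^2/n\xrightarrow{p}1$. Taking $t=1$ shows that the min-max on the left is positive w.p.a.1. Every unit $w$ then has some $j$ with $\langle D_j,w\rangle>1/s$. Apply this to $w=\pm r^\perp/\|r^\perp\|$, with the sign of $\langle a,r\rangle$. □

**Lemma 2:** *Consider a nonrandom run of Algorithm 1 and a window of indices $k\le m\le\bar m$, possibly infinite. Suppose that $\lambda_i\ge\lambda>0$ for $k\le i<\bar m$, and that $s_m:=\|r_k\|^2-\|r_m\|^2\le\Delta^2$ throughout the window, with $\Delta>0$. Let $G$ be standard Gaussian in a subspace of $H$, and put*
$$\Xi=\sup_{m}\frac{|\langle G,r_m-r_k\rangle|}{\lambda_m\vee\lambda}.$$
*Then $\Pr(\Xi\ge t\Delta/\lambda)\le Ce^{-t}$ for all $t\ge0$, where $C$ is an absolute constant.*

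Proof: Write $r_i-r_{i+1}=t_iD_{j_i}$. The update gives $\|r_i\|^2-\|r_{i+1}\|^2=(2-c)|t_i|\lambda_i$. So for $l\le m$ in the window,
$$\sum_{i=l}^{m-1}|t_i|\le(s_m-s_l)/\lambda.\tag{3}$$
Since $|\langle D_{j_i},r_m\rangle|\le\lambda_m$,
$$\|r_l-r_m\|^2=s_m-s_l-2\langle r_l-r_m,r_m\rangle\le(1+2\lambda_m/\lambda)(s_m-s_l).\tag{4}$$

For $p\ge0$, let $I_p$ be the set of $m$ with $2^p\le(\lambda_m\vee\lambda)/\lambda<2^{p+1}$. On $I_p\cup\{k\}$, the increments of $\langle G,r_m-r_k\rangle$ have variance at most $5\cdot2^p|s_m-s_l|$. We compare this process with $\sqrt{5\cdot2^p}$ times a Brownian motion at the times $s_m\in[0,\Delta^2]$. By Sudakov-Fernique, its expected supremum is at most $\sqrt{5\cdot2^p}\,\Delta$. It is symmetric and vanishes at $k$, so taking absolute values costs at most a factor of two. Hence
$$E\,\Xi\le\frac\Delta\lambda\,2\sqrt5\sum_{p\ge0}2^{-p/2}\le\frac{16\Delta}\lambda.$$
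By (4), each Gaussian variable in the definition of $\Xi$ has variance at most $3\Delta^2/\lambda^2$. Gaussian concentration gives the result. □

In the next three lemmas, Assumption 3 holds and DB is run on $\mathcal T\cup\mathcal B_0$, where $\mathcal T\subset\mathcal A\cup\mathcal B_1$ is fixed.

**Lemma 3:** *Let $L\ge2$ be an integer and $0<\theta\le2^{-L-2}$. Call iteration $m$ regular if $\lambda_i\ge\|r_i^\perp\|/\theta$ and $\|r_i^\perp\|>2^{-L}\|r_0\|$ for all $i\le m$. Let $J^*$ be the set of members of $\mathcal B_0$ selected at regular iterations. For an absolute constant $C_0$ and $\tau=C_0\theta\log L$,*
$$\Pr(j\in J^*\mid\mathcal F,V_j)\le e^{1-|V_j|/\tau}.$$

Proof: Use primes for the run with $j$ removed. Given $\mathcal F$, that run is independent of $Z_j$. For $0\le l\le L$, let $k_l$ be the first $i$ with $\|r_i'^\perp\|\le2^{-l}\|r_0\|$. For $l<L$, put $\lambda^{(l)}=2^{-l-1}\|r_0\|/\theta\ge4\|r_0\|$. Window $l$ runs from $k_l$ up to and including the first $i\ge k_l$ with $\lambda_i'<\lambda^{(l)}$.

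Fix a nonempty window and write $k=k_l$, $\lambda=\lambda^{(l)}$. Every $D_i$ has inner product one with $a$, so (3) gives $|\langle a,r_k'-r_m'\rangle|\le s_m/\lambda$. Therefore
$$s_m\le\|r_k'^\perp\|^2+2\|r_0\|s_m/\lambda\le(2\theta\lambda)^2+s_m/2,$$
and Lemma 2 applies with $\Delta=3\theta\lambda$. Also $\langle G_j,r_k'\rangle/\lambda$ has standard deviation at most $2\theta$. Hence, with the supremum over the window,
$$\Pr\Big(\sup_m\frac{|\langle G_j,r_m'\rangle|}{\lambda_m'\vee\lambda}\ge5\theta t\ \Big|\ \mathcal F,V_j\Big)\le Ce^{-t}.\tag{5}$$

Suppose $j$ is first selected at a regular iteration $m$. The two runs agree up to $r_m$, and $\lambda_i'=\lambda_i$ for $i<m$. Let $l$ be the largest index with $k_l\le m$. Regularity implies that $l<L$, that $m$ lies in window $l$, and that $|\langle D_j,r_m\rangle|\ge\lambda_m'\vee\lambda^{(l)}$. Since $|\langle a,r_m\rangle|\le\lambda^{(l)}/4$, the supremum in (5) is at least $3|V_j|/4$.

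Summing over $l$ bounds the desired probability by $\min(1,p)$, where $p=CLe^{-|V_j|/(7\theta)}$ and $C\ge1$. Finally, use $\min(1,p)\le p^{1/(1+\log(CL))}$. □

**Lemma 4:** *Let $\mathcal U_0=\mathrm{span}(Z_{\mathcal S},Z_{\mathcal T},\hat U)$ and $\mathcal U=\mathcal U_0+\mathrm{span}(X)$. Let $\theta\to0$ and $N\theta=O(n)$. Call $m$ admissible if $K_m\le(1-\eta)n$ and $\lambda_i\ge\|r_i^\perp\|/\theta$ for all $i<m$.*

*For any $c_0,\epsilon>0$ there is a constant $C$ with the following property for large $n$. On the event $\mathrm{dist}(X,\mathcal U_0)\ge c_0\|X\|>0$, with probability at least $1-\epsilon$ given $\mathcal F$, every admissible $m$ satisfies, with $J=J_m$,*
$$K_m\le CN\theta,\quad\|V_J\|^2\le CN\theta^3,\quad\|P_{\mathcal U}Z_J\|^2\le CN\theta,\quad\|r_m^\perp\|\ge\|X\|/C,\tag{6}$$
$$\|w\|+\sqrt n\,\|b\|\le C\|w+Z_Jb\|\quad\text{for all }w\in\mathcal U,\ b\in\mathbb R^J.\tag{7}$$

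Proof: We choose $L$ below, and take $n$ so large that $\theta\le2^{-L-2}$ and $\tau\le1$. The constants $C_1,C_2,\dots$ do not depend on $L$.

*Step 1: a small family contains the selected set.* Put $\chi(J)=\sum_{j\in J}(1+|V_j|/\tau)^2$. By Lemma 3 and integration over $V_j$, both $\chi(J^*)$ and $\sum_{j\in\mathcal B_0}e^{-|V_j|/\tau}$ have conditional mean at most $C_1N\tau$. With probability at least $1-2\epsilon$, both are at most $\Lambda=C_1N\tau/\epsilon$.

Let $\mathcal J$ be the family of $J\subset\mathcal B_0$ with $\chi(J)\le\Lambda$ and $|J|\le(1-\eta)n$. It depends only on the $V_j$, and on the preceding event
$$|\mathcal J|\le e^\Lambda\sum_Je^{-\chi(J)}\le e^\Lambda\prod_j(1+e^{-|V_j|/\tau})\le e^{2\Lambda}.$$
Each member has $|J|\le\Lambda$ and $\|V_J\|^2\le\tau^2\Lambda$.

*Step 2: all members are well conditioned.* The empty set needs no argument, so suppose $\Lambda\ge1$ and $J\neq\emptyset$. Condition on $\mathcal F$ and the $V_j$. In orthonormal coordinates, $P_{\mathcal U}Z_J$ consists of the row $V_J'$ and a bounded number of standard Gaussian rows. Concentration of the Frobenius norm and a union bound give
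$$\alpha_J:=\|P_{\mathcal U}Z_J\|\le C_2\sqrt\Lambda\quad\text{for all }J\in\mathcal J,$$
with probability at least $1-\epsilon$.

The matrix $(I-P_{\mathcal U})Z_J$ is standard Gaussian with $n'=n-1-\dim\mathcal U$ rows. Let $\sigma_J$ be its smallest singular value. For a standard Gaussian $n'\times k$ matrix with $2\le k\le n'$,
$$\Pr(\sigma_{\min}\le t)\le\Big(\frac{e\sqrt{n'}\,t}{n'-k+1}\Big)^{n'-k+1}$$
(Chen and Dongarra 2005; see Halko, Martinsson, and Tropp 2011, Proposition A.3). For $k=1$, add a column. Here the exponent is at least $\eta n/2$. So with probability at least $1-e^{-\eta n/2}$,
$$\sigma_J\ge\sqrt n\,\frac\eta{2e}\exp\Big(-1-\frac{4\Lambda}{\eta n}\Big)\quad\text{for all }J\in\mathcal J.$$

Since $\Lambda\le C_3n\log L$, we obtain $\alpha_J\le\sqrt nL^{C_4}$ and $\sigma_J\ge\sqrt nL^{-C_4}$. Projecting $w+Z_Jb$ off $\mathcal U$ and then on $\mathcal U$ gives
$$\sqrt n\|b\|\le L^{C_4}\|w+Z_Jb\|,\qquad\|w\|\le(1+L^{2C_4})\|w+Z_Jb\|.\tag{8}$$

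*Step 3: induction.* Fix $L$ so large that $c_0/(1+L^{2C_4})>2^{-L}$. We can write $r_m^\perp=w+Z_{J_m}b$ with $w\in X+\mathcal U_0$, so that $\|w\|\ge c_0\|X\|$. If $J_m\in\mathcal J$, then (8) gives
$$\|r_m^\perp\|>2^{-L}\|X\|\ge2^{-L}\|r_0\|.\tag{9}$$
We claim that $J_m\in\mathcal J$ for every admissible $m$. This is clear for $m=0$. If $m$ is admissible, so is every $i<m$, and by induction (9) holds for these $i$. All iterations before $m$ are thus regular, so $J_m\subset J^*$ and $J_m\in\mathcal J$. This proves (6) and (7), after replacing $\epsilon$ by $\epsilon/4$. □

Under Assumption 1, the distance condition in Lemma 4 holds w.p.a.1 for some $c_0$ if $\mathcal T$ is empty or strongly relevant.

**Lemma 5:** *Let Assumption 1 hold and let $\mathcal T$ be strongly relevant. Suppose $\theta\to0$, $N\theta=o(n)$, and $\max_{j\in\mathcal T}|\hat\rho_j|=o_p(\theta)$. Put $M=M(\theta)$ and $r_*=r_0-P_{\mathcal T}r_0$. W.p.a.1, $M$ is finite, every $m\le M$ is admissible with $\eta=1/2$, and all of $\mathcal T$ is selected before $M$. Moreover,*
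$$\sup_{m\le M}|\langle r_m-r_*,r_*\rangle|=o_p(n),\qquad\|r_M\|^2=\|r_*\|^2+o_p(n).\tag{10}$$

Proof: For $i<M$ we have $\lambda_i\ge\|r_i\|/\theta$. The count $K_m$ grows by at most one per iteration, and (6) keeps it $o_p(n)$ at admissible $m$. By induction all $m\le M$ are admissible. Each iteration before $M$ has $R^2_{j_m,m}\ge\min_j\hat\rho_j^2/\theta^2>0$. If $M$ were infinite, $\|r_m\|$ would tend to zero, contrary to (6).

Write $r_m=r_0-Z_{\mathcal T}\psi_m+Z_{J_m}b_m$, where $\psi_m$ collects the boosting coefficients on $\mathcal T$. By (7), $\|b_m\|=O_p(1)$. Let $\hat\psi$ be the least squares coefficient of $r_0$ on $Z_{\mathcal T}$. Then (6) gives, uniformly in $m\le M$,
$$P_{\mathcal U}r_m=r_*+Z_{\mathcal T}(\hat\psi-\psi_m)+o_p(\sqrt n).\tag{11}$$
Since $r_*\in\mathcal U$ is orthogonal to $Z_{\mathcal T}$, the first part of (10) follows.

At $M$, every candidate $j$ has $|\langle Z_j,r_M\rangle|\le|V_j|\,\|r_M\|/\theta$. For $j\in\mathcal T$ this is $o_p(n)$, so (11) gives $\psi_M-\hat\psi=o_p(1)$. Every coordinate of $\hat\psi$ has a nonzero limit, so all of $\mathcal T$ has been selected. The same inequality on $J=J_M$ gives
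$$|\langle Z_Jb_M,r_M\rangle|\le\|b_M\|\,\|V_J\|\,\|r_M\|/\theta=o_p(n).$$
Hence $\|r_M\|^2=\langle r_M,r_*\rangle+o_p(n)$, which proves the second part. □

### C. Proof of Theorem 2

(a) Every instrument has $\|D_j^\perp\|\le1/|\hat\rho_j|$. If $|\hat\rho_j|\ge5n/N$, then for all $r$,
$$|\langle D_j,r\rangle|\le|\langle a,r\rangle|+\frac N{5n}\|r^\perp\|.$$
By Lemma 1, some member of $\mathcal B_0$ does strictly better at every iteration.

(b) Take $\mathcal T=\mathcal A\cup\mathcal B_1$. If $\delta>0$, choose $\theta\to0$ with $n^\delta\theta\to\infty$ and $N\theta=o(n)$, and apply Lemma 5. The case $\delta=0$ follows from (c).

(c) Here $N=o(n)$. Thus $\|P_{\mathcal U}Z_{\mathcal B_0}\|^2=O_p(N)$, and w.p.a.1 the smallest singular value of $(I-P_{\mathcal U})Z_{\mathcal B_0}$ exceeds $\sqrt n/2$. So (7) holds with $J=\mathcal B_0$. As before, $r_m^\perp$ never vanishes, and (11) holds uniformly over all $m$. Consequently, uniformly in $m$,
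$$\|r_m\|^2\ge\|r_*\|^2+\|Z_{\mathcal T}(\hat\psi-\psi_m)\|^2-o_p(n).\tag{12}$$

Since $\|r_m\|^2-\|r_{m+1}\|^2\ge c\lambda_m^2/\max_j\|D_j\|^2$, we have $\lambda_m\to0$ as $m\to\infty$. Hence $r_m\to r_0-P_{\mathcal D}r_0$, whose norm is at most $\|r_*\|$. Choose $\bar M_n$ so that $\|r_{\bar M_n}\|^2\le\|r_*\|^2+1$ w.p.a.1.

The criterion of LX is
$$\log\frac{\|r_m\|^2}n+\frac{1+\mathrm{tr}(B_m)/n}{1-(\mathrm{tr}(B_m)+2)/n},$$
where $B_m$ is the boosting hat matrix. The matrix $I-B_m$ is a product of contractions that fix every vector orthogonal to the instruments and the constant. So $B_m$ has norm at most 2 and rank $o(n)$, and the penalty is $1+o(1)$ uniformly in $m$. The minimizer $\hat m$ therefore has $\|r_{\hat m}\|^2\le\|r_*\|^2+o_p(n)$. By (12), $\psi_{\hat m}-\hat\psi=o_p(1)$, so all of $\mathcal T$ has been selected. □

### D. Proof of Theorem 3

(a) Since $\omega_{j,m}\ge\hat\rho_j^2$, w.p.a.1 the set $\mathcal B_1$ affects neither $M$ nor the run before $M$. We may therefore remove it. By (1), $N\theta=N\theta^2/\theta=o(n)$. Lemma 5 applies with $\mathcal T=\mathcal A$.

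(b) The first claim follows from (6). For the second, we show that all but $o_p(N\theta)$ selections are determined by the single vector $r_*$.

Choose $\theta_-=o(\theta)$ with $\sqrt n\theta_-\to\infty$, and put $M_-=M(\theta_-)\le M$. Lemmas 4 and 5 give $K_{M_-}=o_p(N\theta)$. Use (10) at both levels, together with $\|r_m\|\le\|r_{M_-}\|$ for $m\ge M_-$. This gives a nonrandom positive sequence $\varepsilon\to0$ such that, w.p.a.1,
$$\|r_m-r_*\|\le\varepsilon\|r_*\|\quad\text{for }M_-\le m\le M.\tag{13}$$

Fix $j\in\mathcal B_0$ and consider the run without $j$, marked by primes. Its window starts at its own $M(\theta_-)$. It ends at its own $M(\theta)$, or just before the inequality in (13) first fails, whichever is earlier. Lemma 2 applies with $\lambda=(1-\varepsilon)\|r_*\|/\theta$ and $\Delta^2=4\varepsilon\|r_*\|^2$. The first residual of the window is within $\varepsilon\|r_*\|$ of $r_*$. Thus
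$$\Xi_j=\sup_m\frac{|\langle G_j,r_m'-r_*\rangle|}{\lambda_m'\vee\lambda}$$
has mean $O(\sqrt\varepsilon\,\theta)$, where $\Xi_j=0$ if the window is empty. Call $j$ exceptional if $|V_j|\le\varepsilon^{-1/4}\Xi_j$. Since $V_j$ is independent of $\Xi_j$, this has probability $O(\varepsilon^{1/4}\theta)$. So there are $o_p(N\theta)$ exceptional instruments.

Suppose (13) holds and $j\notin J_{M_-}$ is not exceptional. Let $m$ be the iteration that first selects $j$ if $j\in J_M$, and let $m=M$ otherwise. The two runs agree up to $r_m$, and $m$ lies in the window. Hence
$$|\langle D_j,r_m-r_*\rangle|\le\varepsilon\|r_*\|+\varepsilon^{1/4}(\lambda_m'\vee\lambda).$$
There are two cases.

- If $j\in J_M$, then $|\langle D_j,r_m\rangle|\ge\lambda_m'\vee\lambda$. So $|\langle D_j,r_*\rangle|\ge(1-o(1))\|r_*\|/\theta$.
- If $j\notin J_M$, both $|\langle D_j,r_M\rangle|$ and $\lambda_M'\vee\lambda$ are at most $(1+\varepsilon)\|r_*\|/\theta$. So $|\langle D_j,r_*\rangle|\le(1+o(1))\|r_*\|/\theta$.

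The $o(1)$ terms are nonrandom. By (2), $K_M$ lies, up to $o_p(N\theta)$, between two conditionally binomial counts. Both have conditional mean $\frac2\pi\sqrt{1-q_1^2}\,N\theta(1+o_p(1))$. Chebyshev's inequality proves (b).

(c) Let $J=J_M$ and $\mathcal E=\mathrm{span}(Z_{\mathcal S},Z_{\mathcal A})\subset\mathcal U$. Let $P$ project on $\mathcal E+\mathrm{span}(Z_J)$, and write $(P-P_{\mathcal E})X=(I-P_{\mathcal E})Z_Jb$. By (7), and because $(I-P_{\mathcal E})X\in\mathcal U$,
$$\frac{n\|b\|^2}{C^2}\le X'(P-P_{\mathcal E})X=\langle(I-P_{\mathcal E})X,Z_Jb\rangle\le\|X\|\,\|P_{\mathcal U}Z_J\|\,\|b\|.$$
So $\|b\|=O_p(\sqrt{N\theta/n})$ and $X'(P-P_{\mathcal E})X=O_p(N\theta)$.

Assumption 1 gives $\|P_{\mathcal E}\hat U\|=O_p(1)$. By (6),
$$\hat U'(P-P_{\mathcal E})X=\|\hat U\|V_J'b-\langle P_{\mathcal E}\hat U,Z_Jb\rangle=O_p(N\theta^2)+O_p(N\theta/\sqrt n)=O_p(N\theta^2).$$
Therefore
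$$\hat\beta_M-\hat\beta_{\mathcal S}=\frac{\hat U'P_{\mathcal E}X+O_p(N\theta^2)}{X'P_{\mathcal E}X+O_p(N\theta)},\qquad\hat\beta_{\mathcal{SA}}-\hat\beta_{\mathcal S}=\frac{\hat U'P_{\mathcal E}X}{X'P_{\mathcal E}X}.$$
Here $\hat U'P_{\mathcal E}X=O_p(\sqrt n)$, and $X'P_{\mathcal E}X/n$ has a positive limit. The difference is $O_p(N\theta^2/n+N\theta/n^{3/2})=O_p(N\theta^2/n)$. The claim on standard errors follows because both estimators are consistent and $X'PX/X'P_{\mathcal E}X\xrightarrow{p}1$. □

### E. Proof of Theorem 4

Set $\theta=5n/N$, so that $N\theta=5n$. By Lemma 1, w.p.a.1 every $m\in\mathcal M$ is admissible. The bounds below are uniform over $\mathcal M$. Let $P$ project on the instruments used by $\hat\beta_m$, and let $J=J_m$.

(a) By Theorem 2(a) we may remove $\mathcal B_1$ and apply Lemma 4 with $\mathcal T=\mathcal A$. Write $PX=w+Z_Jb$ with $w\in\mathcal E$. Then
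$$|\hat\beta_m-\hat\beta_{\mathcal S}|\le\frac{|\langle\hat U,w\rangle|+\|\hat U\|\,\|V_J\|\,\|b\|}{\|P_{\mathcal S}X\|^2}.\tag{14}$$
By (6) and (7), $\|w\|=O_p(\sqrt n)$, $\|b\|=O_p(1)$, and $\|V_J\|=O_p(\sqrt n\theta)$. Since $\|P_{\mathcal E}\hat U\|=O_p(1)$, (14) is $O_p(n^{-1/2}+\theta)$. This proves (a).

*The run on $\mathcal B_0$ alone.* Take $\mathcal T=\emptyset$, so that $w\in\mathrm{span}(Z_{\mathcal S})$. We show that
$$\langle\hat U,w\rangle=O_p(\sqrt{\log n}).\tag{15}$$
Let $F=P_{\mathcal S}X$, which is orthogonal to $\hat U$. If $|\mathcal S|=1$, the left side of (15) is zero. Otherwise, let the columns of $Q$ be an orthonormal basis of $\mathrm{span}(Z_{\mathcal S})\cap F^\perp$. Let $\Pi_J$ project on the orthogonal complement of $\mathrm{span}(F,Z_J)$. Partitioned regression gives
$$\langle\hat U,w\rangle=\hat U'Q\,(Q'\Pi_JQ)^{-1}Q'\Pi_JX.$$
The first factor is $O_p(1)$, and by (7) so is the inverse. It remains to bound $Q'\Pi_JX$.

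Let $\mathcal L=\mathrm{span}(F,r_0,a)$, which contains $X$. The normalized Gram matrix of these three vectors has a nonsingular limit. Also $Q'F=Q'r_0=0$ and $Q'a=O_p(n^{-1/2})$. Hence $\|P_{\mathcal L}Q\|=O_p(n^{-1/2})$ and $Q'P_{\mathcal L}\Pi_JX=O_p(1)$.

For $0\le k\le n$, let $J^{(k)}$ consist of the first $k$ distinct instruments selected, or all of them if there are fewer. Apply to every $Z_j$, $j\in\mathcal B_0$, a common rotation of $H$ that fixes $\mathcal L$ pointwise. This preserves their conditional law and the selected indices, and it rotates $\Pi_{J^{(k)}}X$. So, given $\mathcal F$, the vector $(I-P_{\mathcal L})\Pi_{J^{(k)}}X$ is spherically symmetric in dimension $n-4$, with length at most $\|X\|$. Concentration on the sphere and a union bound over $k$ give
$$\max_k\|Q'(I-P_{\mathcal L})\Pi_{J^{(k)}}X\|=O_p(\sqrt{\log n}).$$
This proves (15).

By (14), (15), and Lemma 4, the run on $\mathcal B_0$ alone satisfies
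$$\sup_{m\in\mathcal M}\sqrt n\,|\hat\beta_m-\hat\beta_{\mathcal S}|\le T_n\sqrt n\,\theta+o_p(1),\tag{16}$$
with $T_n=O_p(1)$. Since Lemma 4 is conditional on $\mathcal F$, there is also a constant $C$ such that $\Pr(T_n\le C\mid\mathcal F)\ge1/2$ w.p.a.1.

(b) Here $\sqrt n\theta\to0$. The $\xi_j$ are almost surely nonzero, so with Assumption 4, w.p.a.1 all $j\in\mathcal A\cup\mathcal B_1$ have $|\hat\rho_j|\ge\theta$. By Theorem 2(a), the actual run equals the run on $\mathcal B_0$ alone. Now apply (16).

(c) Here $\sqrt n\theta\le t$ for some constant $t$ and all large $n$. Let $\tilde f_i$ be the population projection of $x_i$ on $z_i$. Then
$$\sqrt n(\hat\beta_{\mathcal{SA}}-\hat\beta_{\mathcal S})=n^{-1/2}\sum_i\Big(\frac{\tilde f_i}{E\tilde f_i^2}-\frac{f_i}{Ef_i^2}\Big)u_i+o_p(1).$$
By Assumption 2, $\tilde f_i$ is not a linear function of $z_{\mathcal S,i}$ alone. So the limit is nondegenerate and jointly normal with $(\xi_j)$.

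A centered normal vector with nondegenerate coordinates has all its coordinates outside any given bounded interval with positive probability. Hence the $\mathcal F$-measurable event
$$\Big\{\min_{j\in\mathcal A}\sqrt n|\hat\rho_j|>t,\quad\sqrt n|\hat\beta_{\mathcal{SA}}-\hat\beta_{\mathcal S}|>Ct+2\Big\}$$
has probability bounded away from zero for large $n$. So does its intersection with $\{T_n\le C\}$.

On that intersection, outside an event of vanishing probability, Assumption 4 and Theorem 2(a) show that the actual run uses only $\mathcal B_0$. The left side of (16) is then at most $Ct+1$. The triangle inequality proves (c). □

## References

Bekker, P. (1994). "Alternative Approximations to the Distributions of Instrumental Variable Estimators". *Econometrica* 62(3), 657-681.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). "Sparse Models and Methods for Optimal Instruments with an Application to Eminent Domain". *Econometrica* 80(6), 2369-2429.

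Bentkus, V. (2005). "A Lyapunov-type Bound in $\mathbb R^d$". *Theory of Probability and Its Applications* 49(2), 311-323.

Bühlmann, P. (2006). "Boosting for High-dimensional Linear Models". *Annals of Statistics* 34(2), 559-583.

Chang, J., Shi, Z., and Zhang, J. (2023). "Culling the Herd of Moments with Penalized Empirical Likelihood". *Journal of Business and Economic Statistics* 41(3). arXiv:2108.03382.

Chen, Z. and Dongarra, J. (2005). "Condition Numbers of Gaussian Random Matrices". *SIAM Journal on Matrix Analysis and Applications* 27(3), 603-620.

Cheng, X. and Liao, Z. (2015). "Select the Valid and Relevant Moments: An Information-based LASSO for GMM with Many Moments". *Journal of Econometrics* 186(2), 443-464.

Donald, S. and Newey, W. (2001). "Choosing the Number of Instruments". *Econometrica* 69(5), 1161-1191.

Fletcher, A. and Rangan, S. (2012). "Orthogonal Matching Pursuit: A Brownian Motion Analysis". *IEEE Transactions on Signal Processing* 60(3). arXiv:1105.5853.

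Halko, N., Martinsson, P.-G., and Tropp, J. (2011). "Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions". *SIAM Review* 53(2), 217-288.

Hao, H. and Lee, T.-H. (2024). "Boosting GMM with Many Instruments When Some Are Invalid and/or Irrelevant". Working Paper 202411, University of California, Riverside.

Jones, L. (1987). "On a Conjecture of Huber Concerning the Convergence of Projection Pursuit Regression". *Annals of Statistics* 15(2), 880-882.

Kabluchko, Z., Marynych, A., Temesvari, D., and Thäle, C. (2019). "Cones Generated by Random Points on Half-spheres and Convex Hulls of Poisson Point Processes". *Probability Theory and Related Fields* 175. arXiv:1801.08008.

Lee, T.-H. and Xu, H. (2018). "Double Boosting GMM for High Dimensional IV Regression Models". Manuscript, University of California, Riverside.

Ng, S. and Bai, J. (2009). "Selecting Instrumental Variables in a Data Rich Environment". *Journal of Time Series Econometrics* 1(1).

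Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). "Regularized Linear Regression: A Precise Analysis of the Estimation Error". *Proceedings of the 28th Conference on Learning Theory*, 1683-1709.

Tropp, J. and Gilbert, A. (2007). "Signal Recovery from Random Measurements via Orthogonal Matching Pursuit". *IEEE Transactions on Information Theory* 53(12), 4655-4666.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, X., Wang, L., Volgushev, S., and Kong, D. (2022). "Fighting Noise with Noise: Causal Inference with Many Candidate Instruments". arXiv:2203.09330.

**Table 1: Behavior of DB by the number of irrelevant instruments**

| Range of $N$ | First selection | $\mathcal B_1$ ever selected | $\mathcal A$ ever selected | DB-GMM is equivalent to |
|---|---|---|---|---|
| $N\ll n^{1/2}$ | $\mathcal A$ | Yes | Yes | Oracle, at $M(\theta)$ |
| $n^{1/2}\ll N\ll n$ | $\mathcal B_0$ | Yes | Yes | Oracle, at $M(\theta)$ |
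| $n\ll N\ll n^{3/2}$ | $\mathcal B_0$ | No | Yes | Oracle, at $M(\theta)$ |
| $N\gg n^{3/2}$ | $\mathcal B_0$ | No | No | $\hat\beta_{\mathcal S}$, throughout $\mathcal M$ |

Note: The entries hold asymptotically under Assumptions 1-4, with $\theta$ satisfying (1). The third column refers to the unstopped path, when $\mathcal A\cup\mathcal B_1$ is fixed and strongly relevant and each member of $\mathcal B_1$ has a nonzero limiting correlation with $u$.
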